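# Reducing Gaussian Multilevel Functional Data to Single-Level Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast multilevel functional principal component analysis (Cui et al., 2023) estimates the total and within-subject covariances by transforming the curves and calling a single-level method. No linear combination of curves does this for the between-subject covariance. We construct randomized transformations that reach the between-subject level, with exponentially small error in total variation. We assume complete curves, known mean functions, and Gaussian within-subject deviations with unknown covariance $K_W$. First, with at least two visits per subject on average, the data can be turned into every subject's own latent curve plus white noise of known variance. The noise level per visit must exceed a constant times $\|K_W\|+\operatorname{tr}(K_W)/N$, where $N$ is the within-subject degrees of freedom. The dimension and the latent curves are unrestricted. Second, if the latent curves are Gaussian with nonsingular covariance $K_B\succeq K_W/\kappa$, then $m$ independent noise-free curves in dimension $d$ can be produced whenever $m+d$ is below a constant times an explicit effective sample size. This holds for every unbalanced design, and is sharp up to constants when $\kappa$ is large relative to the numbers of visits. The main tool is an approximate positivity theorem for a Bessel function of matrix argument.

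**Keywords:** multilevel models; functional principal component analysis; comparison of experiments; variance components

## 1 Introduction

Curves are often recorded repeatedly because no single recording reveals what is characteristic of the subject. Multilevel functional principal component analysis (MFPCA; Di et al., 2009) writes each recording as a latent subject curve plus a visit-specific deviation. If the latent curves were observed, every single-level method and its theory could be applied to them.

The accelerometry data analyzed by Cui et al. (2023) show how far a study can be from this ideal. They cover 12802 participants for about five days each, and only 36% of the explained variation lies between subjects. An average over the available days therefore retains substantial noise, which is correlated over time in an unknown way.

The fast MFPCA of Cui et al. (2023) builds transformed curves whose covariance is the total or the within-subject covariance, and passes them to the single-level smoother FACE (Xiao et al., 2016). The between-subject level resists this treatment, because its moment estimator is an indefinite quadratic form (LaMotte, 1973; Shou et al., 2015). It is estimated by subtraction instead. A difference of covariance estimates needs its own theory for each purpose. Examples include approximate degrees of freedom (Satterthwaite, 1946), corrections for eigenvectors contaminated by the other level (Fan et al., 2018), and eigenvalue shrinkage (Xie and Johnstone, 2026).

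We ask whether transformed data for the between-subject level exist once nonlinear and randomized transformations are allowed. We require the whole distribution to be correct, so that one transformation serves every later analysis. For Gaussian within-subject deviations we obtain three answers.

1. Within-subject variation of unknown covariance can be replaced by known white noise, in any dimension, without changing the latent curves. The noise level needed is of the order of the largest within-subject eigenvalue, plus a trace term (Theorem 1).
2. For Gaussian latent curves whose share of the variance is bounded below in every direction, the noise can be removed altogether. The number of curves produced is proportional to an effective sample size, provided that this exceeds a multiple of the dimension. When the lower bound on the share is small enough relative to the design, both restrictions are necessary (Theorem 2).
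3. In the Gaussian model, subjects can be exchanged for visits with no relation assumed between the two covariances. The exchange rate is set by the number of within-subject pairs of visits (Corollary 1).

These are bounds on deficiencies in the sense of Le Cam (1964). Exact comparisons of scalar random effects designs go back to Stępniak (1982). Axelrod et al. (2024) enlarge a Gaussian sample, and Dharamshi et al. (2024) split one, without knowing its covariance. The closest high-dimensional reductions that we know are those of Bresler and Harbuzova (2025), which concern one sparse spike in known white noise. None of these removes noise of unknown covariance.

Our construction borrows two ideas. One is to cancel measurement error with imaginary noise (Stefanski, 1989; Stefanski et al., 2005). The other is to replace an exact signed kernel by its positive part, as Lou et al. (2025) do for scalar sources. The new step is to prove that a particular signed density on $N\times N$ matrices has exponentially small negative mass, although the obvious bound on that mass grows exponentially in $N^2$.

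Section 2 sets up the model and Section 3 describes the transformations. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their limits. Proofs are in the Supplementary Material.

## 2 The Multilevel Model

As in the theory of Cui et al. (2023), the mean functions are taken as known and have been subtracted. We observe
$$Y_{ij}=Z_i+W_{ij}\in\mathbb R^d,\qquad i=1,\dots,I,\quad j=1,\dots,J_i,$$
where the $J_i$ are fixed. The coordinates may be values on a grid of $d=L$ points, or coefficients in a spline basis of size $d$. Measurement error is included in $W_{ij}$, whose covariance is $K_W$. When the $Z_i$ have a common covariance, it is denoted by $K_B$. Put
$$n=\sum_iJ_i,\qquad N=n-I,\qquad n_I=\sum_iJ_i(J_i-1).$$

Suppose the $W_{ij}$ are independent and Gaussian. Rotating the visits of each subject gives the means $\bar Y_i$ and a $d\times N$ matrix $V$ of within-subject contrasts. The columns of $V$ are independent $\mathcal N(0,K_W)$ vectors, independent of the means and of the $Z_i$.

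For independent $Z_i$, a combination $\sum a_{ij}Y_{ij}$ has covariance
$$\sum_i\Big(\sum_ja_{ij}\Big)^2K_B+\sum_{i,j}a_{ij}^2\,K_W .$$
The first coefficient is at most $\max_iJ_i$ times the second. No such combination is therefore less noisy than the best subject mean.

A *transformation* is a randomized function of the data that does not use the unknown parameters. Its *error* is the total variation distance between the law of its output and the stated target. Errors add under composition.

## 3 Transformed Data for the Between-Subject Level

Throughout, $\mathbf I$ is an identity matrix and $G$ is a matrix of independent standard normal entries. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### 3.1 Complementary Noise

The basic task is to turn a matrix $V$ with $N$ independent $\mathcal N(0,\Gamma)$ columns into one with $N$ independent $\mathcal N(0,\mathbf I-\Gamma)$ columns. Formally $G+\mathrm iV$ does this, but it is not real.

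Let $\varphi$ be the standard Gaussian density on matrices, extended analytically to complex arguments, and let $O$ be a Haar orthogonal $N\times N$ matrix. For a small absolute constant $\theta$, fixed in Section S.1, define a signed density on $N\times N$ matrices by
$$\mu_N(\Xi)=\mathbb E_O\,\varphi(\Xi+\mathrm i\sqrt{\theta N}\,O)=e^{\theta N^2/2}\,\varphi(\Xi)\,\mathbb E_O\cos\big(\sqrt{\theta N}\langle\Xi,O\rangle\big).\tag{1}$$
It integrates to one. Let $\pi_N$ be its normalized positive part. Draw $\Xi\sim\pi_N$ and $G$ independently of each other and of the data, and set
$$\mathcal C(V)=A\,\Xi+(\mathbf I-AA^T)^{1/2}G,\qquad A=V/\sqrt{\theta N}.\tag{2}$$
Here and below, the output is zero if a required square root or inverse does not exist. Lemma 2 shows that $\mathcal C$ performs the basic task when $\|\Gamma\|$ and $\operatorname{tr}(\Gamma)/N$ are small.

**Algorithm 1** (latent curves in white noise of level $\tau$, for $N\ge I$)

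1. Form the subject means $\bar Y_i$ and the contrasts $V$.
2. Compute $V'=\sqrt\tau\,\mathcal C(V/\sqrt\tau)$, with columns $V'_1,\dots,V'_N$.
3. Return $\widetilde Z_i=\bar Y_i+J_i^{-1/2}V'_i$ for $i=1,\dots,I$.

### 3.2 Removing the Noise

A *reading* of a $d\times d$ matrix $M$ with variance $s$ is an observation $M+\sqrt s\,G$ with $s$ known. Unlike samples, independent readings can be subtracted. Lemmas 3 and 4 use $\mathcal C$ to pass from samples to readings and back.

Fix $\kappa\ge2$, $0\le\alpha\le1/\kappa$ and $\tau\ge0$. The target covariance is
$$\Sigma=K_B+\alpha K_W+\tau\mathbf I.\tag{3}$$
The main case is $\alpha=\tau=0$. The other cases allow a singular $K_B$.

**Algorithm 2** (independent curves with covariance $\Sigma$)

1. For each subject with $J_i\ge2$, keep $h$ visits, where $h$ is the largest power of two not exceeding $\min(J_i,\kappa)$. Group subjects by $h$ and discard small groups.
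2. Let $U_i^+$ be the mean of these visits plus independent $\mathcal N(0,\tau\mathbf I)$ noise. Let $U_i^-$ be $\frac12\sqrt{1-\alpha h}$ times the difference between the means of the first and last $h/2$ visits.
3. Use half of each group to form a moment estimate $\widehat\Sigma$. Multiply the remaining $U_i^\pm$ by $\widehat\Sigma^{-1/2}$.
4. In each group, convert the two samples into readings and subtract them. Average over groups.
5. Convert the resulting reading into samples and multiply them by $\widehat\Sigma^{1/2}$.

The size cutoff and the weights are given in Section S.4.

### 3.3 Computation

The law $\pi_N$ depends only on $N$, so $\Xi$ can be drawn before the data are seen. It is rotation invariant, so after a singular value decomposition of $V$ only $\min(d,N)$ rows of $\Xi$ are needed. Given these draws, both algorithms take $O(nd^2)$ operations. Including projection from $L$ grid points onto $d$ splines, the cost is $O(nLd)$, the same order as FACE. Section S.6 reduces the drawing of $\Xi$ to sampling an explicit log-concave density.

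## 4 Theory

The symbols $C$ and $c$ denote positive absolute constants, which may change between occurrences.

**Assumption 1.** The $W_{ij}$ are independent $\mathcal N(0,K_W)$ vectors, independent of $(Z_1,\dots,Z_I)$.

**Assumption 2.** The $Z_i$ are independent $\mathcal N(0,K_B)$ vectors. The matrix $\Sigma$ in (3) is nonsingular and $K_W\preceq\kappa\Sigma$.

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge2I$.*

*(a) Let $\tau>0$ be a fixed number with*
$$\tau\ge C\{\|K_W\|+\operatorname{tr}(K_W)/N\}.$$
*For every $d$ and every value of $(Z_1,\dots,Z_I)$, the output of Algorithm 1 is within total variation distance $Ce^{-cN}$ of*
$$\bigotimes_{i=1}^I\mathcal N\big(Z_i,\ \tau J_i^{-1}\mathbf I\big).$$

*(b) Suppose the design is balanced and $d\le N^2$. If some transformation reaches this target with error below $1/3$ for all $(Z_i)$ and all $K_W\preceq\mathbf I$, then $\tau\ge c(1+d/N)$.*

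Part (a) is conditional on the latent curves. They may be non-Gaussian, dependent, or related to outcomes, and each output remains attached to its subject. No smoothness or rank condition is placed on $K_W$. If $n<2I$, the same proof treats any $N$ subjects chosen in advance. Part (b) shows that both terms in the noise level are needed in the worst case.

For the second theorem, define the effective sample size
$$\nu=\sum_{i:\,J_i\ge2}\min(J_i/\kappa,\,1)^2 .$$
When $\kappa\ge\max_iJ_i$, it lies between $n_I/\kappa^2$ and $2n_I/\kappa^2$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\nu\ge C(m+d)$, then Algorithm 2 produces $m$ independent $\mathcal N(0,\Sigma)$ vectors with error at most $Ce^{-c\nu}$.*

*(b) Let $\tau=0$, $\kappa\ge C\max_iJ_i$ and $m\ge1$. If $m+d\ge C(\nu+1)$, then every transformation has error at least $1/3$ for some $(K_B,K_W)$ satisfying the assumptions.*

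In the regime of part (b), the role of the dimension is abrupt. If $d$ exceeds a large multiple of $\nu+1$, not even one curve can be produced. If $d$ is below a small multiple of $\nu$, a number proportional to $\nu$ can be produced. By comparison, learning a Gaussian law in total variation takes order $d^2$ observations.

In moderate dimension, the constant in Theorem 1 and the prior bound on $K_W$ can both be removed.

**Proposition 1.** *Suppose that Assumption 1 holds, $K_W$ is nonsingular and $N\ge Cd$. Put $\varepsilon=Ce^{-c\min(I+d,N)}$. There is a transformation returning a matrix $\widehat D$ and $I$ curves which, with error at most $\varepsilon$, are independent $\mathcal N(Z_i,\widehat D/J_i)$ given $\widehat D$ and $(Z_i)$. With probability at least $1-\varepsilon$,*
$$\widehat D\preceq\big\{1+C\sqrt{(I+d)/N}\big\}K_W .$$

With $J\ge2$ visits per subject and $d\le cI$, ignorance of $K_W$ thus costs at most a factor $1+O(J^{-1/2})$ in within-subject variance.

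## 5 Applications

A recurring design question is how to divide effort between subjects and visits. The next result compares designs for all inferential purposes at once.

**Corollary 1.** *Suppose that Assumption 1 holds, the $Z_i$ are independent $\mathcal N(0,K_B)$, and $K_B+K_W$ is nonsingular. Let $J'\ge\max_iJ_i\ge2$ be an integer. If*
$$n_I\ge C\,J'^2\,(m+d),$$
*then the data can be transformed into a study of $m$ subjects with $J'$ visits each and the same $(K_B,K_W)$, with error at most $C\exp(-cn_I/J'^2)$. If $J'\ge C\max_iJ_i$ and $m+d\ge C(1+n_I/J'^2)$, then every transformation has worst-case error at least $1/3$.*

*Proof.* Take $\kappa=J'$, $\alpha=1/J'$ and $\tau=0$, so that Assumption 2 is automatic. Split the subjects into two sets, each contributing at least $\nu/3$ to $\nu$. Theorem 2(a) turns the first set into $m$ subject means of the new study. The second set supplies at least $J'\nu/6\ge m(J'-1)$ contrasts, because $J_i-1\ge J_i^2/(2J')$ when $J_i\ge2$. Inverting the rotation of Section 2 gives the visits. The converse is Theorem 2(b) applied to the new subject means. ∎

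Next, consider any decision problem about $K_B$ with loss in $[0,1]$, where $K_B$ ranges over any set of nonsingular covariances. Let $\mathcal R_1(m)$ be the minimax risk when $m$ latent curves are observed directly. Let $\mathcal R_2$ be the minimax risk in the Gaussian multilevel model with unknown $K_W\preceq\kappa K_B$.

**Corollary 2.** *If $\nu\ge Cd$, then $\mathcal R_1(I)\le\mathcal R_2\le\mathcal R_1(\lfloor c\nu\rfloor)+Ce^{-c\nu}$.*

*Proof.* Take $K_W=0$ for the first inequality. For the second, apply a single-level procedure to the output of Algorithm 2. ∎

If $\kappa$ is bounded and a fixed fraction of subjects has a second visit, then $\nu$ is proportional to $I$. For $d$ up to a small multiple of $I$, observing the latent curves directly would then save only a constant factor in sample size, whatever the problem.

Exact distribution theory transfers too. For example, append to $Z_i$ a jointly Gaussian scalar outcome, as a coordinate with no within-subject variance. Suppose that Assumption 2 holds for the enlarged vector with $\alpha=\tau=0$, and that $\nu\ge Cd$. Ordinary $t$ and $F$ tests applied to the output of Algorithm 2 then concern the regression on the *latent* curve. They have their nominal level up to $Ce^{-c\nu}$, even with $d$ proportional to $\nu$.

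When $d$ is much larger than $I$, Theorem 1 still applies. In a balanced design it delivers the signal-plus-white-noise model used in sparse principal component analysis (Johnstone and Lu, 2009).

## 6 Discussion

The obstacle to transformed data at the between-subject level is specific to linear transformations. Under the conditions above, randomized transformations reduce the multilevel model to a single-level one.

Three limits should be kept in mind. The within-subject deviations must be Gaussian and the curves completely observed. The lower bounds cover only the regimes stated in Theorems 1(b) and 2(b). Finally, the constants from our proofs are very conservative, and we report no numerical experiments. Finding the largest admissible $\theta$ and a practical sampler for $\pi_N$ are the main steps toward routine use.

## Supplementary Material

We use standard Gaussian concentration and singular value bounds (Vershynin, 2018). In particular, let $v_k\in\mathbb R^d$ be independent centered Gaussian vectors with covariances at most $\mathbf I$. Bernstein's inequality and a $1/4$-net give, with probability at least $1-2e^{-t}$,
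$$\Big\|\sum_ka_k(v_kv_k^T-\mathbb Ev_kv_k^T)\Big\|\le C\Big\{\Big((d+t)\sum_ka_k^2\Big)^{1/2}+(d+t)\max_k|a_k|\Big\}.\tag{4}$$

### S.1 Approximate Positivity

**Lemma 1.** *There is an absolute $\theta\in(0,1)$ such that $\int\mu_N^-\le Ce^{-N/2}$ for all $N$. Hence $\|\mu_N-\pi_N\|_1\le Ce^{-N/2}$ and $\|\mu_N\|_1\le C$.*

We use hypergeometric functions of a real symmetric matrix, expanded in zonal polynomials $C_\lambda$. For a partition $\lambda$ of $k$, write $(a)_\lambda=\prod_{(i,j)\in\lambda}\{a+j-1-(i-1)/2\}$. The $C_\lambda$ are nonnegative on positive semidefinite matrices and sum over partitions of $k$ to $(\operatorname{tr}T)^k$. Also (Muirhead, 1982, Chapter 7),
$$\int C_\lambda(\Xi^T\Xi)\varphi(\Xi)\,d\Xi=2^k(N/2)_\lambda C_\lambda(\mathbf I),\qquad{}_1F_0(a;T)=\det(\mathbf I-T)^{-a},$$
$$\mathbb E_Oe^{\langle X,O\rangle}={}_0F_1(N/2;X^TX/4).$$

We also use the confluent case, with Vandermonde exponent four, of the integral formula of Kaneko (1993); see Forrester (2010, Chapter 13). If the $N\times N$ matrix $T$ has eigenvalues $t_j$ and $p$ is a positive integer, then for some $c_{N,p}>0$,
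$${}_1F_1(-p;N/2;T)=c_{N,p}\int_{(0,\infty)^p}\prod_{j,l}(z_l-t_j)\prod_{k<l}(z_k-z_l)^4\prod_le^{-2z_l}\,dz.\tag{5}$$

*Proof of Lemma 1.* Since $\|\mu_N\|_1\le e^{N^2/2}$, we may assume that $N$ is large. We express $\mu_N$ through two species of mutually repelling particles, and show that the species rarely overlap.

*Step 1: a particle representation.* For complex $|\zeta|\le N^{-2}$, let
$$f_\zeta(\Xi)=\varphi(\Xi)\,{}_1F_1\big(-1/\zeta;\,N/2;\,\zeta\theta N\,\Xi^T\Xi/4\big).$$
The coefficient $\zeta^k(-1/\zeta)_\lambda$ is a polynomial in $\zeta$. It equals $(-1)^k$ at zero and has modulus at most $\prod_{j<k}(1+j|\zeta|)$. Termwise integration gives
$$\|f_\zeta\|_1\le(1-|\zeta|\theta N^2/2)^{-1/|\zeta|}\le e^{N^2},\qquad\int f_\zeta=(1-\zeta\theta N/2)^{N/\zeta}.$$
Thus $g_\zeta=f_\zeta/\int f_\zeta$ is an analytic $L^1$-valued function, with $\|g_\zeta\|_1\le e^{2N^2}$ and $g_0=\mu_N$. It suffices to bound $\int g_{1/p}^-$ uniformly over integers $p\ge N^2$.

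Let $x_1,\dots,x_N$ be the eigenvalues of $\Xi^T\Xi/N$. By the Wishart eigenvalue density and (5), their signed density under $g_{1/p}$ is a positive multiple of $\int w(x,y)\,dy$ over $y\in(0,\infty)^p$, where
$$w(x,y)=\prod_jx_j^{-1/2}e^{-Nx_j/2}\prod_le^{-\theta N^2y_l/(2p)}\prod_{j<k}|x_j-x_k|\prod_{k<l}(y_k-y_l)^4\prod_{j,l}(y_l-x_j).\tag{6}$$
Let $\Pr$ be the probability with density proportional to $|w|$, and put $\eta=\Pr(\min_ly_l\le\max_jx_j)$. Outside this event $w\ge0$. Hence $\int g_{1/p}^-\le\eta/(1-2\eta)$ when $\eta<1/2$, and it is enough to prove $\eta\le CNe^{-N}$.

*Step 2: few particles lie near the origin.* Let $z$ range over all $N+p$ particles. For $1\le R\le1/\theta$, put
$$s(z)=\frac R{R+z},\qquad S_R=\sum_zs(z).$$
Apply the bijection $z\mapsto z+zs(z)$ of $(0,\infty)$ to every particle. It multiplies each distance $|z-z'|$ by $1+s(z)s(z')$ and has derivative $1+s(z)^2$. Since $1+t\ge2^t$ on $[0,1]$, the interactions and the Jacobian together gain a factor of at least $2^{S_R^2/2}$.

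Each particle moves by at most $\min(z,R)$, and each factor $x_j^{-1/2}$ decreases by a factor of at most $\sqrt2$. The change of variables leaves $\int|w|$ unchanged, so
$$\mathbb E\Big[2^{S_R^2/2}\exp\Big\{-\frac N2\sum_j\min(x_j,R)\Big\}\Big]\le2^{N/2}e^{\theta RN^2/2}\le e^{N^2}.$$
By Markov's inequality, for every $r\ge1$,
$$\Pr\Big\{S_R>3\sqrt r\,N,\ \sum_j\min(x_j,R)\le rN\Big\}\le e^{-N^2}.\tag{7}$$

*Step 3: the interaction felt by one particle.* For any collection of particles with $\sum s(z)\le S$, and exponents $\beta_z\in\{1,4\}$, let
$$\Pi(u)=\prod_z\Big(\frac{|u-z|}{R+z}\Big)^{\beta_z}.$$
Then, for an absolute constant $C_0$,
$$\Pi\le1\text{ on }[0,R],\qquad\Pi(u)\le e^{4uS/R}\text{ for }u\ge0,\qquad\int_{R/2}^R\Pi\ge\frac R2e^{-4C_0S}.\tag{8}$$
The first bound is immediate, and the second follows from $|u-z|/(R+z)\le1+u/(R+z)$. For the third, scale to $R=1$. The average of $\log\{|u-z|/(1+z)\}$ over $u\in[1/2,1]$ is continuous in $z\ge0$ and is $O(1/z)$ at infinity. It is therefore at least $-C_0/(1+z)$, and Jensen's inequality gives the claim.

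*Step 4: the $x$-particles stay bounded.* Take $R=R_1\ge48^2$. Condition on all particles except $x_j$, and suppose that they contribute at most $3\sqrt{R_1}N$ to $S_{R_1}$. The conditional density of $x_j$ is proportional to $u^{-1/2}e^{-Nu/2}\Pi(u)$. Since $u^{-1/2}$ decreases, (8) bounds the conditional probability of $x_j>4R_1$ by
$$\frac{\int_{4R_1}^\infty e^{-Nu/4}\,du}{(R_1/2)\exp(-NR_1/2-12C_0\sqrt{R_1}N)}.$$
Fix an absolute $R_1$ large enough that this is at most $e^{-N}$, and put $r_0=4R_1$. A union bound and (7) with $r=R_1$ give
$$\Pr(\max_jx_j>r_0)\le(N+1)e^{-N}.$$

*Step 5: the $y$-particles stay away.* Take $R=R_2\ge4r_0$. Let $E_l$ be the event that $\max_jx_j\le r_0$ and that the particles other than $y_l$ contribute at most $3\sqrt{r_0}N$ to $S_{R_2}$. Given those particles, $y_l$ has density proportional to
$$e^{-\theta N^2u/(2p)}\,\Pi(u)\prod_j|u-x_j|,$$
where $\Pi$ is formed from the other $y$-particles. On $E_l$, the integral of this function over $[0,r_0]$ is at most $r_0^{N+1}$. Its integral over $[R_2/2,R_2]$ is at least
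$$e^{-1/2}\,(R_2/4)^N\,(R_2/2)\,e^{-12C_0\sqrt{r_0}N}.$$
Fix an absolute $R_2$ large enough that the ratio is at most $e^{-N}$, and set $\theta=1/R_2$. Neither $R_1$ nor $R_2$ depends on $\theta$, and both are at most $1/\theta$. Then
$$\sum_l\Pr(E_l,\ y_l\le r_0)\le e^{-N}\,\mathbb E\,\#\{l:E_l\text{ holds and }y_l\le R_2\}\le e^{-N}(1+6\sqrt{r_0}N),$$
because every particle in $[0,R_2]$ contributes at least $1/2$ to $S_{R_2}$. This bound does not depend on $p$. Together with Step 4 and (7) with $R=R_2$ and $r=r_0$, it gives $\eta\le CNe^{-N}$. ∎

### S.2 Complementary Noise and Theorem 1(a)

Fix $\gamma=\theta/128$.

**Lemma 2.** *Let $V$ have $N$ independent $\mathcal N(0,\Gamma)$ columns in any dimension, with $\|\Gamma\|\le\gamma$ and $\operatorname{tr}\Gamma\le\gamma N$. Then $\mathcal C(V)$ has $N$ independent $\mathcal N(0,\mathbf I-\Gamma)$ columns, with error at most $Ce^{-cN}$.*

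*Proof. Step 1: an exact signed solution.* Let $k_V(Y)=\mathbb E_O\varphi(Y+\mathrm iVO)$, which is real by the symmetry $O\mapsto-O$. We have
$$\int e^{\mathrm i\langle\xi,Y\rangle}k_V(Y)\,dY=e^{-|\xi|^2/2}\,\mathbb E_Oe^{\langle\xi,VO\rangle},\qquad\|k_V\|_1\le e^{|V|^2/2}.\tag{9}$$
The last bound is integrable over $V$, and $VO$ has the law of $V$. By Fubini's theorem, $\mathbb E_Vk_V$ has Fourier transform $\exp\{-\frac12\operatorname{tr}\xi^T(\mathbf I-\Gamma)\xi\}$. It is therefore exactly the target density.

*Step 2: matrices of small norm.* Let $V_2$ have $N'\le N$ columns and satisfy $\|V_2\|^2\le\theta N'$. Put $A=V_2/\sqrt{\theta N'}$, and let $F$ be an $N'\times N$ matrix with orthonormal rows. There is a centered Gaussian matrix $G'$ with characteristic function $\exp(-|\xi|^2/2+|A^T\xi F^T|^2/2)$. Comparing Fourier transforms shows that the Markov kernel $\Xi\mapsto A\Xi F+G'$ sends $\mu_{N'}$ to
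$$\mathbb E_{O'}\,\varphi(\,\cdot+\mathrm iV_2O'F),\tag{10}$$
where $O'$ is Haar of order $N'$. By Lemma 1, (10) has $L^1$ norm at most $C$.

Now take $N'=N$ and $F=\mathbf I$. On the event $\|V\|^2\le\theta N$, the conditional law of $\mathcal C(V)$ is the image of $\pi_N$ under the same kernel. It is thus within $Ce^{-N/2}$ of $k_V$. It remains to show that
$$\mathbb E\big[(1+\|k_V\|_1)\,;\ \|V\|^2>\theta N\big]\le Ce^{-cN}.\tag{11}$$

*Step 3: only large singular values matter.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$. Put $b=\sqrt{\theta N/8}$, and let $r$ be the number of $\sigma_j$ exceeding $2b$. We claim that
$$\|k_V\|_1\le C\exp\Big(\sum_{j\le r}\sigma_j^2\Big).\tag{12}$$
If $r>N/2$, then $|V|^2\le2\sum_{j\le r}\sigma_j^2$ and (9) applies.

Otherwise rotate $V$ to the form $\operatorname{diag}(V_1,V_2)$ with $V_1=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, which preserves $\|k_V\|_1$. Condition on the first $r$ rows $O_1$ of $O$. The other rows have the law of $O'F$, where $O'$ is Haar of order $N-r$ and the rows of $F$ are an orthonormal completion of $O_1$. The conditional kernel is the product of $\varphi(\cdot+\mathrm iV_1O_1)$, whose $L^1$ norm is $e^{|V_1|^2/2}$, and (10). Step 2 applies because $\|V_2\|^2\le\theta N/2\le\theta(N-r)$. This proves (12).

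*Step 4: concentration.* Let $D=\{\sum_j(\sigma_j-b)_+^2\}^{1/2}$, the Frobenius distance from $V$ to the operator-norm ball of radius $b$. By (12), $\|k_V\|_1\le Ce^{4D^2}$, and the event in (11) implies $D>b$. Chevet's inequality gives
$$\mathbb E\|V\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{N\|\Gamma\|}\le b/2,$$
so $D$ has median zero. Writing $V=\Gamma^{1/2}G$, we see that $D$ is $\sqrt\gamma$-Lipschitz in $G$. Hence $\Pr(D>t)\le e^{-t^2/(2\gamma)}\le e^{-6t^2}$, and
$$\mathbb E[e^{4D^2};D>b]\le e^{-b^2}\,\mathbb Ee^{5D^2}\le6e^{-\theta N/8}.$$
This proves (11). ∎

*Proof of Theorem 1(a).* Lemma 2 applies with $\Gamma=K_W/\tau$. Up to error $Ce^{-cN}$, the $V_i'$ are independent $\mathcal N(0,\tau\mathbf I-K_W)$ vectors. Given $(Z_i)$, the means are independent $\mathcal N(Z_i,K_W/J_i)$ vectors, independent of $V'$. Adding the covariances gives the result. ∎

### S.3 Samples and Readings

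Splitting a Gaussian observation, and adding noise to complete a known covariance, are standard devices in reductions (Brennan et al., 2018; Brennan and Bresler, 2020). Lemma 2 allows an unknown covariance to be completed as well.

**Lemma 3.** *Let $\Gamma\preceq\mathbf I$ and $N\ge32d$. From $N$ independent $\mathcal N(0,\Gamma)$ vectors one can produce a reading of $\Gamma$ with variance at most $C/N$, with error at most $Ce^{-cN}$.*

*Proof.* After rescaling, assume $\Gamma\preceq\gamma\mathbf I$. Take two disjoint subsamples $V_1,V_2$ of size $k=\lfloor N/2\rfloor$, and put $X=V_1+\mathcal C(V_2)$. Up to the error of Lemma 2, $X$ is standard Gaussian and
$$V_1=\Gamma X+\Lambda^{1/2}G,\qquad\Lambda=\Gamma-\Gamma^2,$$
with $G$ independent of $X$. Given $X$, least squares yields
$$V_1X^T(XX^T)^{-1}=\Gamma+\Lambda^{1/2}G_1(XX^T)^{-1/2},$$
with $G_1$ standard Gaussian. Multiplying $V_1$ by an orthonormal basis of the null space of $X$ gives $k-d$ independent $\mathcal N(0,\Lambda)$ residuals, independent of $(X,G_1)$.

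Except with probability $e^{-k/32}$, we have $XX^T\succeq(k/4)\mathbf I$. Arrange $d$ residuals as a matrix, multiply it on the right by $\{(4/k)\mathbf I-(XX^T)^{-1}\}^{1/2}$, and add it to the least squares estimate. The sum has the law of $\Gamma+\sqrt{4/k}\,\Lambda^{1/2}G$.

Finally, apply Lemma 2 to the other $k-2d$ residuals, and keep $d$ of the resulting $\mathcal N(0,\mathbf I-\Lambda)$ vectors. Adding $\sqrt{4/k}$ times their matrix gives $\Gamma+\sqrt{4/k}\,G$. ∎

**Lemma 4.** *Let $M$ be symmetric with $\|M\|\le\gamma$, and let $\ell\ge d$. From a reading of $M$ with variance $s\le\gamma/(72\ell)$ one can produce $\ell$ independent $\mathcal N(0,\mathbf I+M)$ vectors, with error at most $Ce^{-c\ell}$.*

*Proof.* Adding and subtracting a fresh $\sqrt s\,G$ gives independent readings $M_1,M_2$ with variance $2s$. Draw independent standard Gaussian $d\times\ell$ matrices $X_1,X_2,G_1,G_2$. Except with probability $2e^{-\ell/2}$, both $\|X_j\|^2\le9\ell$, and we may form
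$$U_j=M_jX_j+G_j\{(\gamma/4)\mathbf I-2sX_j^TX_j\}^{1/2}.$$
Given $X_j$, this has the law of $MX_j+\sqrt{\gamma/4}\,G$.

Put $\Lambda=M^2+(\gamma/4)\mathbf I\preceq(3\gamma/4)\mathbf I$. Up to the exceptional probability, $U_1+X_1/2$ and $U_2$ are independent Gaussian samples with covariances $\mathbf I/4+M+\Lambda$ and $\Lambda$. Lemma 2, after rescaling, turns the second into a sample with covariance $3\mathbf I/4-\Lambda$. Add it to the first. ∎

### S.4 Theorem 2(a) and Proposition 1

*Proof of Theorem 2(a).* Let $\ell=\lfloor c_1\nu\rfloor$ for a small absolute $c_1$. The hypothesis gives $\ell\ge m+d$.

Let group $h$ contain $I_h$ subjects, and put $\rho_h=h/\kappa$. Then $\rho_h\le1$, $\sum_h\rho_h\le2$ and $\sum_hI_h\rho_h^2\ge\nu/4$. Discard the groups with $I_h<64\ell/\rho_h$. They contribute at most $128\ell\le\nu/8$ to the last sum. From each remaining group take two disjoint halves of size $N_h=\lfloor I_h/2\rfloor$. Then
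$$N_h\ge32d,\qquad\nu':=\sum_hN_h\rho_h^2\ge\nu/24 .$$

The vectors $U_i^+$ and $U_i^-$ are independent. Their covariances are $K_B+K_W/h+\tau\mathbf I$ and $(1/h-\alpha)K_W$. These differ by $\Sigma$, and both are at most $2\Sigma/\rho_h$. From the first halves, form the unbiased estimate
$$\widehat\Sigma=\sum_h\frac{\rho_h^2}{\nu'}\sum_{i\text{ in the first half of group }h}\big(U_i^+U_i^{+T}-U_i^-U_i^{-T}\big).$$
Apply (4) with $t=\ell$ to the vectors $\sqrt{\rho_h/2}\,\Sigma^{-1/2}U_i^\pm$. Here $\sum a_k^2=8/\nu'$ and $\max|a_k|\le2/\nu'$. For small $c_1$, except with probability $2e^{-\ell}$,
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-\mathbf I\|\le\gamma/2 .$$
Condition on such a $\widehat\Sigma$. Then $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}=\mathbf I+M$ with $\|M\|\le\gamma$.

In the second halves, the vectors $\widehat\Sigma^{-1/2}U_i^\pm$ have covariances at most $(4/\rho_h)\mathbf I$. Apply Lemma 3 to each sign and subtract. Group $h$ yields a reading of $\mathbf I+M$ with variance at most $C/(N_h\rho_h^2)$. The errors sum to at most $\sum_hCe^{-c\ell/\rho_h}\le Ce^{-c\ell}$, since the $\rho_h$ form a geometric sequence.

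Average these readings with weights $N_h\rho_h^2/\nu'$ and subtract $\mathbf I$. The result is a reading of $M$ with variance at most $C/\nu'$, which is at most $\gamma/(72\ell)$ for small $c_1$. Apply Lemma 4, multiply by $\widehat\Sigma^{1/2}$, and keep $m$ vectors. ∎

*Proof of Proposition 1.* Let $\ell=I+d$, and let $\widehat K$ be the sample covariance of half the contrasts. Apply (4) with $t=\min(\ell,cN)$. Except with probability $2e^{-t}$,
$$\|K_W^{-1/2}\widehat KK_W^{-1/2}-\mathbf I\|\le\min\big(1/2,\ C\sqrt{\ell/N}\big).$$
Condition on such a $\widehat K$. Then $\Gamma=\widehat K^{-1/2}K_W\widehat K^{-1/2}$ satisfies $\|\Gamma\|\le2$ and $\|\Gamma-\mathbf I\|\le C\sqrt{\ell/N}$. Lemma 3 turns the other contrasts into a reading of $\Gamma$ with variance at most $C/N$.

Let $\delta=C_1\sqrt{\ell/N}$ with $C_1$ large. Lemma 4 then applies to $M=(\mathbf I-\Gamma)/\delta$. Multiplying its output by $\sqrt\delta\,\widehat K^{1/2}$ gives vectors with covariance $\widehat D-K_W$, where $\widehat D=(1+\delta)\widehat K$. Use them in step 3 of Algorithm 1. The bound on $\widehat D$ follows from the display. ∎

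### S.5 Lower Bounds

The next lemma rests on the fact that a true draw from $\mathcal N(0,\mathbf I+\Delta)$ is better aligned with $\Delta$ than any vector computed from insufficient data.

**Lemma 5.** *Let $d\ge C$, and observe independent $v_k\sim\mathcal N(0,\mathbf I+a_k\Delta)$ in $\mathbb R^d$. Suppose that either*

*(i) $\sum a_k^2\le d/C$ and $\max|a_k|\le1/C$; or*

*(ii) all $a_k\le0$, $\sum|a_k|\le d/C$ and $\max|a_k|\le\sqrt d/C$.*

*Then every transformation with target $\mathcal N(0,\mathbf I+\Delta)$ has error at least $1/3$ for some symmetric $\Delta$ with $\|\Delta\|\le200/\sqrt d$.*

*Proof.* Draw a symmetric $H$ with density proportional to $e^{-\operatorname{tr}H^2/4}$, and put $\Delta=50H/d$. Let
$$\chi(H)=\min\{1,(3\sqrt d+1-\|H\|)_+\}.$$
All calculations take place on the support of $\chi$. There $\|\Delta\|\le200/\sqrt d$, and both $\|\Delta\|$ and $\|a_k\Delta\|$ are at most $1/2$. For an output $y$, let $u=y/|y|$, with any fixed unit vector if $y=0$, and put $T=u^THu$.

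Suppose first that $y$ has the target law. Given $H$, the variable $y^THy$ has mean $\operatorname{tr}H+50\operatorname{tr}(H^2)/d$ and variance at most $4.5\operatorname{tr}H^2$. As $d\to\infty$, the quantities $\|H\|/\sqrt d$, $\operatorname{tr}(H)/d$, $\operatorname{tr}(H^2)/d^2$ and $|y|^2/d$ tend in probability to $2,0,1,1$. For large $d$, Chebyshev's inequality gives
$$\Pr(\chi=1,\ T\ge30)\ge0.9.\tag{13}$$

Now let $y$ come from a transformation, so that its law given the data does not depend on $H$. Put $\Gamma_k=\mathbf I+a_k\Delta$ and
$$S=\sum_ka_k\big(\Gamma_k^{-1}v_kv_k^T\Gamma_k^{-1}-\Gamma_k^{-1}\big),\qquad s_+=\max\{\lambda_{\max}(S),0\}.$$
Then $\mathbb E(s_+^2\mid H)\le(d/50)^2$ for large $C$. In case (i) this follows by integrating (4). In case (ii) it follows from $s_+\le2\sum|a_k|$.

Hold the data and $y$ fixed, and differentiate in $H$ along $uu^T$. The log prior has derivative $-T/2$, and the log likelihood has derivative $25u^TSu/d$. The derivative of $T$ is $1$, and that of $\chi$ is at most $1$ in modulus. Integration by parts against $\chi^2T_+$ therefore gives, for $q^2=\mathbb E\chi^2T_+^2$,
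$$q^2\le2+4\,\mathbb E\chi T_++\frac{50}d\,\mathbb E\chi^2T_+s_+\le2+5q .$$
Hence $q\le6$ and $\Pr(\chi=1,\ T\ge30)\le0.04$. Comparison with (13) proves the lemma. ∎

*Proof of Theorem 1(b).* Let $J$ be the common number of visits. Take $K_W=\mathbf I$, and compare $Z_1=0$ with $Z_1=0.2J^{-1/2}e_1$, keeping the other $Z_i$ fixed. The data laws are within distance $0.1$. For small $\tau$ the targets are at distance above $0.9$, which forces an error above $1/3$. Hence $\tau\ge c$.

Next put $\beta=1+2\tau$, and take
$$K_W=(\mathbf I-\beta\Delta)/2,\qquad Z_i\sim\mathcal N\{0,(\mathbf I+\beta\Delta)/(2J)\}\ \text{ independently}.$$
The subject means have law $\mathcal N(0,\mathbf I/J)$, whatever $\Delta$ is. The $N$ rescaled contrasts have $a_k=-\beta$. After averaging over the $Z_i$, the target for the first output is $\mathcal N\{0,\beta(\mathbf I+\Delta)/(2J)\}$.

If $N\beta\le d/C$, then $d\ge C$, and $\beta\le\sqrt d/C$ because $d\le N^2$. For the matrices $\Delta$ of Lemma 5 we then have $0\preceq K_W\preceq\mathbf I$, and case (ii) gives a contradiction. Thus $1+2\tau>d/(CN)$. Together with $\tau\ge c$, this proves the claim. ∎

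*Proof of Theorem 2(b).* Put $w=\kappa/4$ and $\beta=(1+\alpha w)/(1-\alpha)\in[1,2]$. For $\|\Delta\|\le1/4$, take
$$K_B=\mathbf I+\beta\Delta,\qquad K_W=w\mathbf I-\beta\Delta .$$
Assumption 2 holds, and $\Sigma=(1+\alpha w)(\mathbf I+\Delta)$. After rescaling, the means and contrasts are independent $\mathcal N(0,\mathbf I+a_k\Delta)$ vectors. The mean of subject $i$ has $a_k=\beta(J_i-1)/(J_i+w)$, and each contrast has $a_k=-\beta/w$. Hence
$$\sum a_k^2\le4n_I/w^2\le64\nu,\qquad\max|a_k|\le8\max_iJ_i/\kappa .$$
If $d\ge m$, then $d\ge C(\nu+1)/2$, and Lemma 5(i) applies to the first output.

If $m>d$, then $m\ge C(\nu+1)/2$. Compare $\Delta=0$ with $\Delta=30m^{-1/2}e_1e_1^T$. Chebyshev's inequality for the sum of squared first coordinates shows that the targets are at distance above $0.9$. The Kullback–Leibler divergence between the data laws is at most $450\sum a_k^2/m$. By Pinsker's inequality, their distance is below $0.1$ for large $C$. One of the two errors is therefore at least $0.4$. ∎

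### S.6 Drawing from $\pi_N$

Put $x_j=s_j^2$ in (6), including the Jacobian, and restrict to the convex set
$$0<s_1<\dots<s_N,\qquad s_N^2<y_1<\dots<y_p .$$
The factors $x_j^{-1/2}$ cancel, and each remaining factor is log-concave. General samplers for log-concave densities (Lovász and Vempala, 2007) therefore apply. From a draw, form $\Xi=\sqrt N\,O\operatorname{diag}(s)\,O'$ with independent Haar matrices.

**Lemma 6.** *For $p\ge36N^4$, the law of this $\Xi$ is within total variation distance $C(e^{-N/2}+N^8/p)$ of $\pi_N$.*

*Proof.* We may assume that $N$ is large. By Section S.1, the law is within $C\eta$ of $g_{1/p}$, and $\|g_{1/p}\|_1\le2$ for every integer $p\ge N^2$.

Let $k=3N^2$ and $p_0=4k^2$, and let $Q$ be the Taylor polynomial of $g_\zeta$ of degree $k$. Cauchy's estimates give $\|Q(\zeta)-g_\zeta\|_1\le e^{-N^2}$ on $[0,1/p_0]$. Let $B$ be the maximum of $\|Q\|_1$ on this interval. Markov's inequality for polynomials, applied to linear functionals of $Q$, gives $\|Q'\|_1\le2k^2p_0B$.

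Every point of the interval is within $p_0^{-2}$ of the reciprocal of an integer at least $p_0$. Thus $B\le3+B/2$, so $B\le6$ and $\|Q'\|_1\le CN^8$. It follows that $\|g_{1/p}-\mu_N\|_1\le CN^8/p+e^{-N^2}$, and Lemma 1 completes the proof. ∎
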